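# Exactly Associative Neural Networks Are Not Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether associativity can be built into a neural network without loss of expressive power. For smooth Abelian group operations on $\mathbb R^d$ it can, and the case of Abelian semigroups was left open. We show that for semigroups it cannot. For every $d\ge2$ we give an explicit locally Lipschitz Abelian semigroup operation at positive distance from every associative network with piecewise analytic components, whatever its size and weights. For $d\ge3$ we construct a continuous Abelian semigroup operation at positive distance from all locally Lipschitz associative operations, and a locally Lipschitz one at positive distance from all computable associative operations. We also show that no computable rate converts a small associativity error into closeness to an associative operation. All four results follow from one rigidity property: every associative approximation of a suitable target must reproduce a prescribed system of tilings.

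## 1 Introduction

A constraint that is built into an architecture is useful only if the model can still approximate the functions that obey it. For commutativity this is easy, since one can symmetrize any universal network. Associativity is different because it involves composing the unknown operation with itself. It is also the law that makes an aggregator independent of how its inputs are grouped.

Abe, Maehara and Sato (2021) enforced both laws using an invertible network $\phi$. Their Abelian group network $\phi^{-1}(\phi(x)+\phi(y))$ is universal for Abelian Lie group operations on $\mathbb R^d$. Their Abelian semigroup network replaces the sum by an elementwise product, and they left its expressive power open. Ong and Veličković (2022) reported finding no way to enforce associativity without losing expressivity, and used a penalty instead. Both papers lead to the same question:

> Is there any exactly associative architecture that approximates every continuous Abelian semigroup operation on $\mathbb R^d$?

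This work answers no, under three different notions of what an architecture is.

| Associative approximants | A target they cannot approach | Dimension | Result |
|---|---|---|---|
| Tame (all usual networks, with any real weights) | Explicit, locally Lipschitz | $d\ge2$ | Theorem 1 |
| Locally Lipschitz (in particular, smooth) | Continuous, computable | $d\ge3$ | Theorem 2 |
| Computable | Locally Lipschitz | $d\ge3$ | Theorem 3 |

In each row, one Abelian semigroup operation defeats the whole class. The approximants need not be commutative, and they need to be associative only on a fixed cube. Theorem 4 adds that every effectively given associative architecture misses a target that is both computable and locally Lipschitz. It also shows that an associativity penalty has no computable stability guarantee.

## 2 Preliminaries and Related Work

### 2.1 Definitions

#### 2.1.1 Notations

We write $\mathbb N=\{0,1,\dots\}$ and $a_+=\max(a,0)$. The norm $\|\cdot\|$ is the maximum norm, $\otimes$ is the elementwise product, $e_i$ is a standard basis vector, and $\mathbf 1=(1,\dots,1)$. The map $\mathrm{clip}_t$ clips each coordinate to $[-t,t]$. Throughout, $Q=[-1,1]^{d-1}$.

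#### 2.1.2 Universality

An *operation* is a continuous map $*:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$. It is an *Abelian semigroup operation* if it is associative and commutative. For a cube $\mathcal K$, put
$$\|*-\circ\|_{\mathcal K}=\sup_{x,y\in\mathcal K}\|x*y-x\circ y\|,\qquad \Delta_{\mathcal K}(*)=\sup_{x,y,z\in\mathcal K}\|(x*y)*z-x*(y*z)\|.$$
We call $*$ *associative on $\mathcal K$* if $\Delta_{\mathcal K}(*)=0$.

A model $\mathcal M$ is a set of operations. It *approximates* $\circ$ if $\inf_{*\in\mathcal M}\|*-\circ\|_{\mathcal K}=0$ for every cube. This is the notion used in the universality theorem of Abe et al.

#### 2.1.3 Tame and Computable Operations

A map is *tame* if its restriction to each cube is definable, with real parameters, in an o-minimal expansion of the real field. We use two facts (van den Dries, 1998). Definable sets are closed under first-order constructions, and every definable set has finitely many connected components.

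The structure $\mathbb R_{\mathrm{an},\exp}$, which contains $\exp$ and all restricted analytic functions, is o-minimal (van den Dries and Miller, 1994). Hence every finite network made of affine maps, products, maxima, ReLU, sigmoid, GELU, sine and softmax is tame. Inverses of such networks may be used as components when the networks are homeomorphisms. This includes both networks of Abe et al.

A real function is *computable* if an algorithm can evaluate it to any precision from sufficiently precise rational approximations of its input. Its maximum over a rational cube is then computable, uniformly in the algorithm (Weihrauch, 2000).

An *effective associative model* is a model containing a uniformly computable sequence of associative operations that approximates each of its members. For example, suppose that an architecture is computable in its size, weights and inputs, and is associative for all weights. Its networks with rational weights form such a sequence.

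### 2.2 Tilings

A *tiling system* of rank $k\ge2$ consists of a finite alphabet $\Sigma$ and finitely many forbidden patterns, each supported in $\{0,\dots,N_0-1\}^k$. A *tiling* is a map $c:\mathbb N^k\to\Sigma$ containing no $\mathbb N^k$-translate of a forbidden pattern. A *block of depth $n$* is a map $\{0,\dots,n-1\}^k\to\Sigma$ containing no such translate.

The blocks form a rooted tree, in which the parent of a block is its restriction to the next smaller cube. The infinite paths, or *ends*, of this tree are the tilings. The system has *bounded branching* if the number of children of a block is bounded.

### 2.3 Related Work

#### 2.3.1 Algebraic Laws in Neural Networks

Deep Sets (Zaheer et al., 2017), Abelian networks and quasi-arithmetic networks (Tokar and Sanner, 2026) learn maps into and out of a fixed aggregator. Ong and Veličković (2022) studied the limitations of that design. Our results do not assume it. Without an associativity constraint, tameness is compatible with universality (Kratsios et al., 2026).

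#### 2.3.2 Approximation of Semigroups

The classical results are positive. Continuous strictly monotone associative operations on intervals are conjugate to addition (Aczél, 1948). Continuous t-norms are uniform limits of strict ones (Jenei and Fodor, 1998). Locally Euclidean groups are Lie groups, and Hofmann (1994) discusses the corresponding part of Hilbert's fifth problem for semigroups. Operations such as $\max$ are not smooth but have smooth associative approximations; see Taylor (2015). Theorem 2 shows that even this approximate smoothing fails in general.

#### 2.3.3 Tilings as Obstructions to Density

The closest earlier idea is due to Hochman (2009), who used the recursion theory of tilings to obstruct effective density among $\mathbb Z^k$-actions on the Cantor set; see also Carrasco-Vargas (2026). Tile sets with only noncomputable tilings are due to Hanf (1974) and Myers (1974). We also borrow the arithmetic coding of register machines from Conway (1972), and the standard covering argument that bounds the entropy of Lipschitz maps.

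On a Cantor set, clopen partitions make tiling constraints stable under perturbation. No such partitions exist in $\mathbb R^d$. The new step here is to obtain stability from the associative law of a single operation on a connected space.

## 3 Proposed Methods

We first build a semigroup from a family of commuting maps. We then show that its associative approximations are rigid. Finally, we obtain suitable commuting maps from tilings.

### 3.1 Motivation

In an Abelian semigroup, an equation $ux=vx$ passes from $x$ to every multiple of $x$, with no accumulation of error. We design a target for which Brouwer's theorem forces one such equation in every nearby operation. In the target, $u$ acts as a map $V$ and $v$ acts as the identity. All multiples of $x$ must therefore stay near the fixed point set of $V$. That set can be totally disconnected, so symbols can be read from it reliably.

Fitting the semigroup into $\mathbb R^d$ introduces a scale coordinate, which may drift under perturbation. We correct the drift by feedback. We also give the multipliers full-dimensional neighborhoods, so that Brouwer's theorem can replace commutativity of the approximant.

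### 3.2 Comb Semigroups

A *commuting system* consists of a compact set $T\subset 6e_1+Q$, a continuous retraction $R:\mathbb R^{d-1}\to T$, and commuting continuous maps $V,A_1,\dots,A_k:T\to T$, where $k\ge2$. It is *Lipschitz* or *computable* if all these maps are. We will describe examples inside $Q$, leaving the translation by $6e_1$ implicit.

Let $3=\ell_0<\ell_1<\dots<\ell_k$ be the first $k+1$ odd primes, and set
$$\mathcal K=[-\ell_k-1,\ \ell_k+1]^d.$$
For $n\ge1$, put $F_n=V^aA_1^{a_1}\cdots A_k^{a_k}$, where $a,a_1,\dots,a_k$ are the exponents of $2,\ell_1,\dots,\ell_k$ in $n$. Then $F_{nn'}=F_nF_{n'}$, and $F_1=F_3$ is the identity.

Fix $\theta\in T$. For $j\in Q$ and $p\in Q\cup T$, define
$$G_{n,j}(p)=\begin{cases}F_np & p\in T,\\ j\otimes p & p\in Q,\ n\in\{1,2,4,8,\dots\},\\ F_n\theta & \text{otherwise.}\end{cases}$$

Let $S\subset\mathbb R\times\mathbb R^d\times\mathbb R^d$ consist of the following points, where $h,t,r\ge0$:

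- the *spine* points $[h]=(h,0,0)$;
- the *tooth* points $[n,t,j]=(n,t(1,j),0)$, for integers $n\ge1$ and $j\in Q$;
- the *cone* points $\langle r,p\rangle=(0,0,r(1,p))$, for $p\in Q\cup T$.

Thus $[n,0,j]=[n]$ and $\langle0,p\rangle=[0]$. We define a commutative product on $S$. Spine and tooth points multiply elementwise. A tooth point acts on the cone by
$$[n,t,j]\cdot\langle r,p\rangle=\langle tr,G_{n,j}(p)\rangle .$$
A cone point times a spine point or a cone point is $[0]$.

Embed $S$ in $\mathbb R^d$ by $\iota[h]=he_1$ and
$$\iota[n,t,j]=\Big(n+\frac{tj_1}{4(1+t)},\ t,\ tj_2,\dots,tj_{d-1}\Big),\qquad \iota\langle r,p\rangle=(-r,rp).$$
Define $\pi:\mathbb R^d\to S$ in three cases.

1. If $0\le x_1\le\frac12$, let $\pi(x)=[x_1]$.
2. If $|x_1-n|\le\frac12$ with $n\ge1$, put $t=(x_2)_+$, $w=4(1+t)(x_1-n)$ and $t'=\min(t,(2t-|w|)_+)$. Let
$$\pi(x)=\Big(n+\tfrac14(w-\mathrm{clip}_{2t}w),\ \big(t',\mathrm{clip}_{t'}(w,x_3,\dots,x_d)\big),\ 0\Big).$$
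3. If $x=(-r,y)$ with $r>0$, put $p=\mathrm{clip}_7(y/r)$. Let
$$\pi(x)=\big\langle r\min(1,|p_1-3|),\ R'(p)\big\rangle,$$
where $R'(p)=\mathrm{clip}_1p$ if $p_1\le3$, and $R'(p)=R(p)$ otherwise.

The *comb operation* of the system is
$$x\circ_\theta y=\iota\big(\pi(x)\cdot\pi(y)\big).$$

**Proposition 1 (Comb Semigroups).** *The map $\circ_\theta$ is continuous and commutative. It is associative if $V\theta=\theta$. For a computable system, it is computable jointly in $\theta$ and its arguments. For a Lipschitz system, it is bounded and Lipschitz on bounded sets uniformly in $\theta$, and*
$$\Delta_{\mathcal K}(\circ_\theta)\le C\|V\theta-\theta\|$$
*for a constant $C$ that depends only on the system.*

The proof is in Appendix A.1.

### 3.3 Rigidity

A *word* in maps $B_1,\dots,B_k$ is any finite composition of them, possibly empty.

**Proposition 2 (Rigidity).** *Let $\theta\in T$ and $0<\epsilon\le10^{-3}$. Suppose that $*$ is associative on $\mathcal K$ and $\|*-\circ_\theta\|_{\mathcal K}\le\epsilon$. Then there are a compact box $X\subset\mathbb R^d$, continuous maps $\sigma:X\to T$ and $B_1,\dots,B_k:X\to X$, a set $E\subset X$ with $B_iE\subset E$, and a point $x_*\in E$, such that:*

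*(i) $\sigma(x_*)=R(p)$ for some $p$ with $\|p-\theta\|\le9\epsilon$;*

*(ii) $\|V\sigma(x)-\sigma(x)\|\le40\epsilon$ for all $x\in E$;*

*(iii) $\|\sigma(WB_ix)-A_i\sigma(Wx)\|\le40\epsilon$ for all $x\in E$, all $i$ and all words $W$.*

*If $*$ is tame, then $E$ has finitely many connected components. If $*$ is locally Lipschitz, then the $B_i$ are Lipschitz. If $*$ and the system are computable, then so are $x_*$, $\sigma$ and the $B_i$.*

The essential feature is that the errors do not depend on the length of $W$. The proof is in Appendix A.2.

### 3.4 Tiling Trees

On the tree of blocks of a tiling system, let $V$ send each block to its parent. Let $A_i$ send a block $w$ of depth $n$ to the block $m\mapsto w(m+e_i)$ of depth $n-1$. All these maps fix the root.

**Proposition 3 (Tiling Trees).** *Let $d\ge3$. The tree of blocks, together with its edges and ends, can be realized as a computable commuting system $(T,R,V,A_1,\dots,A_k)$ in which $V$ fixes every end. If the branching is bounded, the system is Lipschitz.*

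**Proposition 4 (Reading a Tiling).** *Consider this system, and let $N\ge\max(2,N_0)$. There is $\epsilon_N>0$ with the following property. Let $\theta$ be an end or a block of depth at least $N+2$. Suppose that $*$ is associative on $\mathcal K$ and $\|*-\circ_\theta\|_{\mathcal K}\le\epsilon_N$. Then there is a tiling $c$ that agrees with $\theta$ on $\{0,\dots,N-1\}^k$, and:*

*(a) if $*$ is computable, then $c$ is computable;*

*(b) if $*$ is locally Lipschitz, then $c$ has at most $2^{O(n)}$ different patterns on cubes of side $n$.*

*If the branching is bounded, $(\epsilon_N)$ can be chosen to be a computable sequence of rationals.*

The proofs are in Appendices A.3 and A.4.

## 4 Limits of Associative Architectures

### 4.1 Networks with Arbitrary Real Weights

**Theorem 1 (No Tame Approximation).** *For every $d\ge2$ there is a computable, locally Lipschitz Abelian semigroup operation $\circ$ on $\mathbb R^d$ such that*
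$$\|*-\circ\|_{[-8,8]^d}>10^{-3}$$
*for every tame operation $*$ that is associative on $[-8,8]^d$.*

*Proof.* Let $T$ be the segment $[-1,1]$ of the first axis, and let $R(p)=(\mathrm{clip}_1p_1)e_1$. Write its points as $p=\tanh\tau$ with $\tau\in[-\infty,\infty]$, and define
$$A_1:\tau\mapsto\tau+1,\qquad A_2:\tau\mapsto\tau-1,\qquad V:\tau\mapsto\tau+\tfrac14\sin^2(\pi\tau).$$
These maps commute. In the coordinate $p$, a map $\tau\mapsto\tau+b(\tau)$ has derivative at most $(1+|b'|)e^{2|b|}$ in absolute value. So the system is Lipschitz, and $A_1,A_2$ are $e^2$-Lipschitz. Take $\theta=0$ and $\circ=\circ_\theta$. Here $\ell_2=7$, so $\mathcal K=[-8,8]^d$.

Suppose that $*$ violates the theorem, and apply Proposition 2 with $\epsilon=10^{-3}$. If $\frac14\le|\tau|\le\frac34$, then $Vp-p\ge\frac18\cosh^{-2}(1)>0.05$. By (ii), each point of $\sigma(E)$ therefore lies in one of the three intervals
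$$\tau<-\tfrac34,\qquad |\tau|<\tfrac14,\qquad \tau>\tfrac34.$$
Give these intervals the colors $-1,0,1$, and let $\chi(x)$ be the color of $\sigma(x)$. In the coordinate $p$, the gaps between the intervals exceed $0.38$. Hence $\chi$ is continuous on $E$.

Put $p_{ij}=\sigma(B_1^iB_2^jx_*)$. By (iii),
$$|p_{i+1,j}-A_1p_{ij}|\le0.04,\qquad |p_{i,j+1}-A_2p_{ij}|\le0.04.$$
So a color in $\{0,1\}$ at $(i,j)$ forces color $1$ at $(i+1,j)$. Likewise, a color in $\{-1,0\}$ forces color $-1$ at $(i,j+1)$. Since $A_2A_1$ is the identity,
$$|p_{i+1,j+1}-p_{ij}|\le0.04(1+e^2)<0.38,$$
so colors are constant along diagonals. By (i), $p_{00}$ has color $0$. It follows that
$$\chi(B_1^iB_2^jx_*)=\operatorname{sgn}(i-j).$$

Each function $x\mapsto\chi(B_1^ix)$ is constant on the components of $E$. The points $B_2^jx_*$, $j\in\mathbb N$, therefore lie in pairwise different components. This contradicts tameness. ∎

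In particular, the Abelian semigroup network is not universal in any dimension $d\ge2$. Replacing its elementwise product by another tame associative operation cannot make it universal.

### 4.2 Lipschitz Models

**Theorem 2 (No Lipschitz Approximation).** *For every $d\ge3$ there are a computable Abelian semigroup operation $\circ$ on $\mathbb R^d$, a cube $\mathcal K$ and $\epsilon>0$ such that $\|*-\circ\|_{\mathcal K}>\epsilon$ for every locally Lipschitz operation $*$ that is associative on $\mathcal K$.*

Thus smooth semigroup operations are not dense among continuous ones. Appendix A.5 proves this by forcing a tiling with too many patterns.

### 4.3 Computable Models

**Theorem 3 (No Computable Approximation).** *For every $d\ge3$ there are a locally Lipschitz Abelian semigroup operation $\circ$ on $\mathbb R^d$ and $\epsilon>0$ such that $\|*-\circ\|_{[-8,8]^d}>\epsilon$ for every computable operation $*$ that is associative on $[-8,8]^d$.*

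This one target is missed by every effective associative model. It is necessarily noncomputable, but restricting to computable targets does not restore universality.

**Theorem 4 (Computable Targets and Associativity Penalties).** *Let $d\ge3$ and $\mathcal K=[-8,8]^d$. There is a uniformly computable sequence $(\circ_e)$ of commutative operations, uniformly bounded and uniformly Lipschitz on each bounded set, with the following properties.*

*(a) For every effective associative model, some $\circ_e$ is an Abelian semigroup operation that the model does not approximate.*

*(b) For every computable $\delta:\mathbb Q_{>0}\to\mathbb Q_{>0}$, there are $e$ and a rational $\epsilon>0$ such that $\Delta_{\mathcal K}(\circ_e)<\delta(\epsilon)$, although $\|*-\circ_e\|_{\mathcal K}>\epsilon$ for every operation $*$ that is associative on $\mathcal K$.*

By the Arzelà–Ascoli theorem, a member of this sequence with sufficiently small $\Delta_{\mathcal K}$ is close to an operation that is associative on $\mathcal K$. Part (b) says that "sufficiently small" has no computable bound. Theorems 3 and 4 are proved in Appendix A.6.

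## 5 Conclusion and Future Work

The universality of Abelian group networks has no counterpart for continuous Abelian semigroups. An associative operation that is merely close to a suitable target inherits infinitely many exact equations. These equations can rule out tameness, Lipschitz continuity or computability.

Our theorems concern operations on the given space. They do not exclude models that encode into a larger latent space and handle multisets of bounded size, as Deep Sets do.

Several cases remain open: dimension one, dimension two for Theorems 2–4, smooth targets, and targets with an identity element on all of $\mathbb R^d$. Our semigroup targets have the identity $\iota[1,1,\mathbf 1]$ only on their range.

## A Proofs

### A.1 Proof of Proposition 1

**The map $\pi$.** In case 2, the first coordinate is $n$ when $|w|\le2t$, and $t'=0$ otherwise. So $\pi(x)\in S$. At $x_1=n\pm\frac12$ we have $|w|=2+2t$, hence $\pi(x)=[x_1]$. The formulas therefore agree on adjacent strips.

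In case 3, the bounded function $\min(1,|p_1-3|)\,(1,R'(p))$ is continuous, because its scalar factor vanishes where $R'$ jumps. It is Lipschitz if $R$ is. Also, $\pi(x)\to[0]$ as $r\to0$. Thus $\pi$ is continuous.

Substitution gives $\pi\iota=\mathrm{id}_S$. On a tooth, $w=tj_1$ and $t'=t$. On the spine, $t=0$. On the cone, $|p_1-3|\ge2$ and $R'(p)=p$.

**Regularity.** The product is continuous, since $G_{n,j}(p)$ is bounded and continuous in $(j,p)$ and is multiplied by $tr$. The map $\iota$ is the restriction of a smooth map of the ambient coordinates.

For a Lipschitz system, use the inequality
$$r\|p-p'\|\le\|rp-r'p'\|+|r-r'|\,\|p'\|.$$
It shows that $r(1,p)\mapsto rf(p)$ is Lipschitz whenever $f$ is Lipschitz on a bounded set. Hence $\pi$ is locally Lipschitz. It also shows that the product is locally Lipschitz in each argument on the spine, on each tooth and on the cone.

A bounded part of $S$ meets finitely many of these pieces. Points in different pieces are joined through at most two junction points, by steps of total length at most three times their distance. So the product is Lipschitz on bounded sets. None of these bounds depends on $\theta$.

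For a computable system, the formulas can be evaluated to any precision. If a scale $t$ or $r$, or the factor $|p_1-3|$, is below a suitable tolerance, we replace the term that it multiplies by zero. Otherwise the required divisions and case distinctions are effective. The remaining formulas agree at their rational boundaries.

**Associativity.** Since $\pi\iota=\mathrm{id}_S$, it suffices to compare the two bracketings of a triple in $S$. If there is no cone factor, the product is elementwise. If there is a cone factor and another factor in the cone or the spine, both bracketings give $[0]$.

For one cone factor and two tooth factors, we need
$$G_{n,j}G_{n',j'}(p)=G_{nn',\,j\otimes j'}(p).$$
This follows directly from the definition unless $p\in Q$, $n'=2^a$, and $n$ is not a power of $2$. In that case the two sides are $F_n\theta$ and $F_nV^a\theta$. They agree if $V\theta=\theta$. For a Lipschitz system and bounded $n,n'$, they differ by $O(\|V\theta-\theta\|)$. ∎

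### A.2 Proof of Proposition 2

**States.** Let $X_0$ and $X$ be the closed $\epsilon$-neighborhoods of $\{-1\}\times Q$ and $\{-1\}\times(6e_1+Q)$, respectively. For $x=(-r,y)\in X_0\cup X$, put $r(x)=r$ and $\sigma(x)=R'(\mathrm{clip}_7(y/r))$. Then
$$|r(x)-1|\le\epsilon,\qquad \pi(x)=\langle r(x),\sigma(x)\rangle,\qquad \sigma(X)\subset T.$$

Write $u_n(t,j)=\iota[n,t,j]$, which is $1$-Lipschitz in $t$. Set
$$\Omega=[\tfrac12,2]\times Q,\qquad U_n=u_n(\Omega),\qquad c_n=u_n(1,0).$$
For $0\le i\le k$ and $x\in X_0\cup X$, define
$$g_i(x)=u_{\ell_i}(1/r(x),\mathbf 1)\in U_{\ell_i},\qquad B_ix=g_i(x)*x .$$
Since $g_i(x)\circ_\theta x\in\{-1\}\times T$, each $B_i$ maps $X_0\cup X$ continuously into $X$. The sets $X_0$, $X$ and $U_n$ for $n\le\ell_k$ lie in $\mathcal K$. We apply the two hypotheses on $*$ only to points of these sets.

**A covering fact.** Let $\Lambda:\Omega\to\mathbb R^d$ be one of the maps $u_n$, or the map $(t,j)\mapsto(-t,tj)$. It is a homeomorphism onto its image. That image contains the closed ball $\mathcal B$ of radius $1/12$ about $\Lambda(1,0)$.

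Let $\Psi:\Omega\to\mathbb R^d$ be continuous and uniformly within $1/24$ of $\Lambda$. Then $\Psi(\Omega)$ contains every $y$ within $1/24$ of $\Lambda(1,0)$. Indeed, $z\mapsto y+z-\Psi(\Lambda^{-1}z)$ maps $\mathcal B$ into itself, so it has a fixed point by Brouwer's theorem.

**The relations.** For $n\in\{2,\ell_1,\dots,\ell_k\}$ and $x,y\in X_0\cup X$, write $x\sim_ny$ if
$$u*x=v*y\quad\text{for some }u\in U_n,\ v\in U_1.$$

*Step 1: consequences of a relation.* Suppose that $u=u_n(t,j)$ and $v=u_1(t',j')$ witness $x\sim_ny$. Put $a=tr(x)$ and $b=t'r(y)$. The points
$$u\circ_\theta x=a\,(-1,G_{n,j}\sigma(x)),\qquad v\circ_\theta y=b\,(-1,G_{1,j'}\sigma(y))$$
are within $2\epsilon$ of each other. Thus $|a-b|\le2\epsilon$ and $|t-t'|\le6\epsilon$, which gives
$$|t/t'-1|\le12\epsilon.\tag{1}$$
Suppose also that $x,y\in X$. Using $a\ge0.4$ and $\|\sigma(y)\|\le7$, we obtain
$$\|F_n\sigma(x)-\sigma(y)\|\le(2\epsilon+14\epsilon)/0.4=40\epsilon.\tag{2}$$

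*Step 2: $x\sim_ny$ implies $B_ix\sim_nB_iy$ for $0\le i\le k$.* Keep the witnesses of Step 1. Put $\ell=\ell_i$ and $g=u_\ell(1/t',0)\in U_\ell$. By (1), $g*u$ is within $13\epsilon$ of $c_{\ell n}$. Also, $g*v$ is within $\epsilon$ of $c_\ell$.

Consider the map $(\tau,z)\mapsto u_n(\tau,z)*g_i(x)$ on $\Omega$. Its value is within $\epsilon$ of $u_{\ell n}(\tau/r(x),z)$, and hence within $4\epsilon$ of $u_{\ell n}(\tau,z)$. Since $13\epsilon<1/24$, the covering fact gives $\tilde u\in U_n$ with $\tilde u*g_i(x)=g*u$. In the same way it gives $\tilde v\in U_1$ with $\tilde v*g_i(y)=g*v$. By associativity,
$$\tilde u*B_ix=(g*u)*x=g*(u*x)=g*(v*y)=(g*v)*y=\tilde v*B_iy.$$

*Step 3: $x\sim_{\ell_i}B_ix$ for $1\le i\le k$.* The point $u=c_1*g_i(x)$ is within $3\epsilon$ of $c_{\ell_i}$, so it belongs to $U_{\ell_i}$. Associativity gives $u*x=c_1*B_ix$.

*Step 4: the initial equation.* Let $x_0=(-1,\mathbf 1)\in X_0$. Then $u_2(t,j)\circ_\theta x_0=(-t,tj)$ and $c_1\circ_\theta x_0=(-1,0)$. The covering fact gives $u\in U_2$ with $u*x_0=c_1*x_0$. Thus $x_0\sim_2x_0$.

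**Conclusion.** Put
$$E=\{x\in X:x\sim_2x\},\qquad x_*=B_0x_0.$$
Steps 2 and 4 give $x_*\in E$ and $B_iE\subset E$.

The point $x_*=(-r,y)$ is within $\epsilon$ of $(-1,\theta)$. Hence $\|y/r-\theta\|\le9\epsilon$, and clipping does not increase this distance. This proves (i). Inequality (2) with $n=2$ is (ii). Steps 2 and 3 give $Wx\sim_{\ell_i}WB_ix$, so (2) also gives (iii).

The set $E$ is defined by a first-order formula from $*|_{\mathcal K\times\mathcal K}$ and the semialgebraic sets $X,U_1,U_2$. If $*$ is tame, $E$ therefore has finitely many components. The Lipschitz and computability claims follow from the formulas for $B_i$, $\sigma$ and $x_*$. ∎

### A.3 Proof of Proposition 3

We work in a coordinate plane of $\mathbb R^{d-1}$. The retraction on the whole space is obtained by first projecting onto that plane.

**The embedding.** Let $q_n\ge1$ be a computable integer bound on the number of children at depth $n$. In general we may take $q_n=|\Sigma|^{(n+1)^k}$. For bounded branching we take a constant $q$. Set $s_0=1$ and $s_{n+1}=s_n/(4q_n)$.

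Place the root at $(1,0)$. If a block of depth $n$ lies at $(s_n,\xi)$, number its children lexicographically from $0$, and place child $a$ at
$$\big(s_{n+1},\ \xi+a(s_n-s_{n+1})/q_n\big).$$
Join parents to children by segments, and let $T\subset[0,1]^2$ be the closure. Call the first coordinate the *height*. By König's lemma, the points of height zero are the limits of infinite paths.

The second coordinate increases at a rate in $[0,1)$ as a path descends. If two paths separate at depth $n$, their horizontal distance at any common height $s\le s_n$ is at least $(s_n-s)/(2q_n)$. This is clear for $s\ge s_{n+1}$. For smaller $s$, the distance is at least
$$(s_n-s_{n+1})/q_n-s_{n+1}\ge s_n/(2q_n).$$
So the tree and its ends are embedded. Each $p\in T$ has a unique ancestor $\mathrm{anc}(p,s)$ at every height $s$ between its own height and $1$. This ancestor is $1$-Lipschitz in $s$.

Let $p,p'\in T$ have distance at most $\delta$, and let $s$ be the larger of their heights. Their ancestors at height $s$ are within $2\delta$ of each other. Either these ancestors coincide, or their paths separate at a depth $n$ with
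$$s_n-s\le4q_n\delta.\tag{3}$$
Thus $p$ and $p'$ have a common ancestor at height at most $s+\omega(\delta)$, where
$$\omega(\delta)=\sup_n\min(s_n,4q_n\delta).$$
Since $s_n\le4^{-n}$, the function $\omega$ is continuous and computable. It is nondecreasing, and $\omega(0)=0$. For bounded branching, $\omega(\delta)=\min(1,4q\delta)$.

**The retraction.** For a point $x$ of the plane, put $\delta(x)=\operatorname{dist}(x,T)$. Choose $p\in T$ with $\|p-x\|\le2\delta(x)$, and set
$$H(x)=\min\big(1,\ x_1+2\delta(x)+\omega(4\delta(x))\big),\qquad R(x)=\mathrm{anc}(p,H(x)).$$
The common ancestor bound shows that $R(x)$ does not depend on $p$. Moreover,
$$\|R(x)-x\|\le6\delta(x)+\omega(4\delta(x)).\tag{4}$$

If $\|x-x'\|\le\delta(x)/4$, a nearest point to $x$ serves as $p$ for both $x$ and $x'$. Then $\|R(x)-R(x')\|\le|H(x)-H(x')|$. Otherwise, $\delta(x)$ and $\delta(x')$ are both at most $5\|x-x'\|$, and we apply (4) to both points. Hence $R$ is a continuous retraction, and it is Lipschitz for bounded branching.

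The function $\delta$ is computable because $T$ lies within $s_n$ of its part of depth at most $n$. To compute $R(x)$, we use (4) when $\delta(x)$ is small. Otherwise we search the vertices and the rational points of the edges for a point $p$ with $\|p-x\|<2\delta(x)$.

**The maps.** On blocks, $V,A_1,\dots,A_k$ commute. Extend them affinely over edges, and by limits to ends. The extensions still commute, and $V$ fixes the ends.

Each of these maps preserves ancestry and changes heights by the same continuous function $\psi$. This function equals $1$ on $[s_1,1]$, satisfies $\psi(s_{n+1})=s_n$ and $\psi(0)=0$, and is affine between consecutive $s_n$.

Suppose that $p,p'$ have heights $s\le s'$ and that their lowest common ancestor has height $s''$. Their images are within $2(\psi(s'')-\psi(s))$ of each other, and
$$s''-s\le\|p-p'\|+\omega(\|p-p'\|).$$
This gives a computable modulus of continuity. Since the maps are explicit on edges, they are computable. For bounded branching, $\psi(s)=\min(1,4qs)$, so they are Lipschitz. ∎

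### A.4 Proof of Proposition 4

Put $\eta=s_{N+2}$. Choose $\epsilon_N\le\min(10^{-3},\eta/40)$ so that $\|R(p)-\theta\|\le\eta$ whenever $\theta\in T$ and $\|p-\theta\|\le9\epsilon_N$. For a Lipschitz system, a fixed rational multiple of $s_{N+2}$ works. Apply Proposition 2, and let $O\subset E$ be the set of points $Wx_*$ for all words $W$.

**The orbit stays deep.** We show by induction that $\sigma(x)$ has height less than $s_{N+1}$ for every $x\in O$. For $x_*$, the height is at most $2s_{N+2}<s_{N+1}$.

If the claim holds for $x$, then (iii) bounds the height of $\sigma(B_ix)$ by $s_N+\eta\le s_1$. On $[s_{N+1},s_1]$ we have $\psi(s)-s\ge3s_{N+1}>\eta$. Property (ii) excludes these heights, so the claim holds for $B_ix$.

**The tiling.** Two points of height at most $s_N$ and distance at most $\eta$ have the same ancestor of depth $N$. Otherwise they would separate at a depth $n<N$, and (3) would give the false inequality
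$$4q_n\eta\ge s_n-s_N\ge3q_ns_{n+1}\ge3q_ns_N.$$

For $x\in O$, let $w_x$ be the block of depth $N+1$ above $\sigma(x)$, and put $\chi(x)=w_x(0)$. Property (iii) now gives
$$w_{WB_ix}(m)=w_{Wx}(m+e_i)\qquad\text{for }m\in\{0,\dots,N-1\}^k.\tag{5}$$
In particular,
$$\chi(WB_iB_jx)=w_{WB_jx}(e_i)=\chi(WB_jB_ix).$$
So $\chi(Wx_*)$ depends only on the vector $m\in\mathbb N^k$ that counts the letters of $W$. Call this value $c(m)$.

By repeated use of (5), $c(m+m')=w_{Wx_*}(m')$ for all $m'\in\{0,\dots,N-1\}^k$. Since $N\ge N_0$, the map $c$ is a tiling. Since $\|\sigma(x_*)-\theta\|\le\eta$, it agrees with $\theta$ on the initial cube of side $N$.

**(a)** To find $c(m)$, choose a word $W$ with letter counts $m$. Search for a rational point on an edge that has height at most $s_N$ and distance less than $\eta$ from the computable point $\sigma(Wx_*)$. Its ancestor of depth $N$ carries the symbol $c(m)$ at the origin.

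**(b)** By uniform continuity of $\sigma$, there is $\beta>0$ such that points of $O$ within $\beta$ of each other have the same value of $\chi$. Let $L\ge1$ be a Lipschitz constant for all the $B_i$. If $\|Wx_*-W'x_*\|\le\beta L^{-kn}$, then $c$ has the same pattern of side $n$ at the two corresponding positions. The box $X$ is covered by $O(L^{kdn})$ sets of that diameter. ∎

### A.5 Proof of Theorem 2

Let $f:\mathbb N^2\to\{0,1\}$ be a primitive recursive array that contains every square binary pattern. For example, list all these patterns side by side along the first axis and fill the rest with zeros.

A loop program computes $f$ (Meyer and Ritchie, 1967). Compile it into a register machine with $k\ge2$ registers, giving each loop a private counter. By induction on the nesting of loops, this machine halts from every configuration. We arrange that it halts in one of two states $h_0,h_1$, and that it reaches $h_{f(m_1,m_2)}$ from the start state with registers $(m_1,m_2,0,\dots,0)$.

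Define a tiling system of rank $k$. A symbol consists of bits $z_1,\dots,z_k$ and one bit $y_a$ for each machine state $a$. We impose the following local rules at every $m\in\mathbb N^k$.

- $z_i(m+e_i)=0$, and $z_i(m+e_j)=z_i(m)$ for $j\ne i$.
- If state $a$ increments register $i$ and moves to $a'$, then $y_a(m)=y_{a'}(m+e_i)$.
- Suppose that state $a$ tests register $i$, moving to $a'$ if it is zero, and otherwise decrementing it and moving to $a''$. Then $y_a(m+e_i)=y_{a''}(m)$, and $z_i(m)=1$ implies $y_a(m)=y_{a'}(m)$.
- $y_{h_b}(m)=b$ for $b=0,1$.

Suppose that all $z_i(0)=1$. Then $z_i(m)=1$ exactly when $m_i=0$. By induction on the halting time, $y_a(m)$ is the output of the machine started in configuration $(a,m)$. Conversely, these values satisfy the rules.

So exactly one tiling has all $z_i(0)=1$, and it is computable. It contains the array $f$, so it has at least $2^{n^2}$ patterns of side $n$.

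Let $\theta$ be the corresponding end. It is a computable point of $T$ and is fixed by $V$. By Propositions 1 and 3, $\circ_\theta$ is a computable Abelian semigroup operation. Fix $N=\max(2,N_0)$ and $\epsilon=\epsilon_N$. For any approximation as in Proposition 4, the resulting tiling is the one just described. Part (b) of that proposition shows that the approximation is not locally Lipschitz. ∎

### A.6 Proofs of Theorems 3 and 4

**Arithmetic coding.** Take a register machine that, on input $e$ in its first register, simulates the $e$-th program on input $e$ (Minsky, 1967). It halts in state $h_0$ if that program outputs $0$, halts in state $h_1$ if the output is nonzero, and otherwise runs forever. In the first two cases we say that *$e$ halts*.

Following Conway (1972), assign distinct primes to the states and registers, and let $M$ be their product. Encode a configuration as its state prime times the register primes raised to the register contents. Let $\nu_e$ be the code of the initial configuration on input $e$. Fix a further prime $P>M$.

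Suppose that $\nu\in\mathbb N$ is divisible by exactly one state prime, and that this state is not halting. Define $g(\nu)$ by executing the instruction of that state on the prime exponents of $\nu$, and then multiplying by $P$. Leave $g$ undefined elsewhere. Then $g(\nu)>\nu$. On each residue class modulo $M$, the map $g$ is either undefined or of the form
$$g(Mt+r)=\alpha t+\beta$$
with integers $\alpha\ge1$ and $\beta\ge0$.

Let $H_b$ be the set of numbers whose only state prime divisor is the prime of $h_b$. It is a union of residue classes modulo $M$. We consider two conditions on $y:\mathbb N\to\{0,1\}$.

- **(I)** $y(\nu)=y(g(\nu))$ wherever $g$ is defined, and $y=b$ on $H_b$ for $b=0,1$.
- **(II)** $y(\nu)\le y(g(\nu))$ wherever $g$ is defined, and $y=0$ on $H_0\cup H_1$.

Condition (I) has a solution, namely the indicator of the numbers whose orbit meets $H_1$. It has no computable solution. Otherwise the program computing $e\mapsto1-y(\nu_e)$ would give a contradiction on its own index.

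Condition (II) has a solution with $y(\nu_e)=1$ if and only if $e$ does not halt. In that case, one solution is the indicator $y^e$ of the forward orbit of $\nu_e$. Because $g(\nu)>\nu$, the sequence $y^e$ is computable uniformly in $e$, whether or not $e$ halts.

**Tilings with bounded branching.** Each of the two conditions has the form
$$\big(y(\alpha_1t+\beta_1),\dots,y(\alpha_Jt+\beta_J)\big)\in\mathcal R\quad\text{for all }t\in\mathbb N,\tag{6}$$
with integers $\alpha_l\ge1$, $\beta_l\ge0$ and a relation $\mathcal R\subset\{0,1\}^J$. Consider symbols consisting of bits $y_1,\dots,y_J,\mu,\lambda$, with the following rules at every $(i,t)\in\mathbb N^2$.

- $y_l(i,t+1)=y_l(i+\alpha_l,t)$ for each $l$.
- $\mu(i,t+1)=\mu(i,t)$ and $\lambda(i+1,t)=\lambda(i,t)$.
- If $\lambda(i,t)=1$, then $y_1(i,t)=\dots=y_J(i,t)$.
- If $\mu(i,t)=1$, then $(y_l(i+\beta_l,t))_{l\le J}\in\mathcal R$.

In a tiling with $\mu(0,0)=\lambda(0,0)=1$, all tracks $y_l$ have the same bottom row $y$. Then $y_l(i,t)=y(i+\alpha_lt)$, so $y$ satisfies (6).

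Conversely, for any sequence $y$, define an array $c_y$ by $y_l(i,t)=y(i+\alpha_lt)$, with $\mu$ the indicator of $i=0$ and $\lambda$ the indicator of $t=0$. This array is a tiling exactly when $y$ satisfies (6).

To see that the branching is bounded, extend a block from side $n\ge\max_l\alpha_l$ to side $n+1$. The new value $y_l(n,t)$ equals the old value $y_l(n-\alpha_l,t+1)$ unless $t\ge n-1$. The new value $y_l(i,n)$ equals the old value $y_l(i+\alpha_l,n-1)$ unless $i\ge n-\alpha_l$. Each of $\mu$ and $\lambda$ has at most one new free bit. So the number of extensions is bounded independently of $n$.

Proposition 3 therefore gives a computable Lipschitz system for each condition. Its rank is $2$, so $\mathcal K=[-8,8]^d$.

**Proof of Theorem 3.** Use condition (I), and let $\theta$ be the end $c_y$ for a solution $y$. By Proposition 1, $\circ_\theta$ is a locally Lipschitz Abelian semigroup operation. Fix $N=\max(2,N_0)$.

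Suppose that a computable operation is associative on $\mathcal K$ and within $\epsilon_N$ of $\circ_\theta$. Proposition 4(a) gives a computable tiling with $\mu(0,0)=\lambda(0,0)=1$. Its bottom row is a computable solution of (I), which is impossible. ∎

**Proof of Theorem 4.** Use condition (II). Let $D_e\in\mathbb N\cup\{\infty\}$ be the supremum of those $n$ for which the initial square of side $n$ in $c_{y^e}$ is a block. Then $D_e=\infty$ exactly when $e$ does not halt, and the relation $D_e\ge n$ is decidable.

Let $\theta_e$ be the block of depth $D_e$ on this path, or its end if $D_e=\infty$. Following the path to depth $\min(n,D_e)$ approximates $\theta_e$ within $s_n$. So $\theta_e$ is computable uniformly in $e$. By Proposition 1, the operations $\circ_e=\circ_{\theta_e}$ have the stated regularity, and $\circ_e$ is associative when $e$ does not halt.

Put $N_e=\max(2,N_0,\nu_e+1)$ and $\varepsilon_e=\epsilon_{N_e}$. We use the following consequence of Proposition 4.

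$(\dagger)$ If $D_e\ge N_e+2$ and some operation that is associative on $\mathcal K$ lies within $\varepsilon_e$ of $\circ_e$, then $e$ does not halt.

Indeed, the tiling given by that proposition has $\mu(0,0)=\lambda(0,0)=1$, and its bottom row solves (II) with $y(\nu_e)=1$.

(a) Suppose that an effective associative model approximates every associative $\circ_e$, and let $(*_i)$ be its computable dense sequence. By $(\dagger)$, $e$ does not halt if and only if
$$D_e\ge N_e+2\quad\text{and}\quad\|*_i-\circ_e\|_{\mathcal K}<\varepsilon_e\ \text{ for some }i.$$
This makes the complement of the halting problem computably enumerable, a contradiction.

(b) Take the constant $C$ of Proposition 1 to be rational. Given $\delta$, compute $n_e\ge N_e+2$ with $Cs_{n_e-1}<\delta(\varepsilon_e)$. Some halting $e$ satisfies $D_e\ge n_e$, since otherwise this inequality would decide the halting problem. For that $e$,
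$$\Delta_{\mathcal K}(\circ_e)\le C\|V\theta_e-\theta_e\|\le Cs_{n_e-1}<\delta(\varepsilon_e).$$
By $(\dagger)$, no operation that is associative on $\mathcal K$ lies within $\varepsilon_e$ of $\circ_e$. ∎
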